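\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{remark}[Theorem]{Remark}

\begin{document}

\title[Blow-Up of the Boussinesq Equations by Heating]{Finite-Time Blow-Up of the Boussinesq Equations in an Inclined Open Channel by Smooth Heating Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two-dimensional Boussinesq equations, with positive viscosity and heat diffusivity, in a straight channel with no-slip walls and the homogeneous do-nothing condition at both ends. The channel is inclined but not vertical, and one end lies entirely above the other. There is no body force other than buoyancy. We construct a smooth heat source and a smooth boundary heat flux that drive the fluid from rest to infinite kinetic energy in finite time, so that no global weak solution exists. The heating vanishes to infinite order at the blow-up time. Hence, from suitable smooth initial states, blow-up is caused by heating that is arbitrarily small in any given $C^k$ norm.
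\end{abstract}
\keywords{Boussinesq equations, do-nothing boundary condition, finite-time blow-up, robust output regulation}
\maketitle

\section{Introduction}

We consider the flow of heated air through a two-dimensional domain with open vents. Huhtala, Paunonen and Hu \cite{HPH} solved the robust output regulation problem for such a model after linearizing the Boussinesq equations. Their controller works for all initial states and for disturbances of any amplitude. Before a result of this scope can be sought for the nonlinear equations, one has to know whether their solutions exist for all times. For a closed two-dimensional room this is classical. At an open vent, however, the entering fluid carries kinetic energy and heat that the boundary conditions do not prescribe.

Our main contribution is a negative answer for the do-nothing condition, with all mechanical data equal to zero. The domain is a straight channel with no-slip walls. It is not vertical, and one of its two vents lies entirely above the other. For every viscosity, every diffusivity and every $T>0$, we find a smooth heat source and a smooth boundary heat flux for which the solution starting from rest satisfies
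\begin{equation}\label{eq:goal}
\Vert v(t)\Vert_{L^2}\ge \exp\big(c\,(T-t)^{-1/3}\big)\qquad\text{as } t\uparrow T
\end{equation}
with some $c>0$ (Theorem \ref{thm:main}). All derivatives of the heating tend to zero uniformly as $t\uparrow T$. Consequently no bound on the size of the disturbances, however small, guarantees global existence for all smooth initial states. Finite-dimensional linear controllers whose sensors avoid the center line do not change this, if their inputs are also subject to small disturbances (Corollary \ref{cor:control}).

The blow-up comes from a chain of amplifications at the inflow vent. Let a shear flow $(U(y,t),0)$ enter through the line $x=0$, with a transverse velocity $w$ and a temperature $\theta$ that are both much smaller than $U$. To leading order, the equations and the boundary conditions on this line give
\begin{equation}\label{eq:chain}
\begin{aligned}
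\theta_t+w\theta_y-\kappa\theta_{yy}&=Uh/\kappa,\\
w_t+ww_y-2\nu w_{yy}&=b_2\theta,\\
U_t+wU_y-\nu U_{yy}&=Uw_y .
\end{aligned}
\end{equation}
Here $\nu$ and $\kappa$ are the viscosity and the diffusivity, $h$ is the heat flux and $b_2$ is the component of buoyancy along the vent. We read \eqref{eq:chain} from the bottom up. A polynomially large $w$ suffices to make $U$ grow faster than every power of $(T-t)^{-1}$. It is produced by a polynomially large $\theta$, and this costs only a flux of order $1/U$. The proof turns this formal observation into an exact solution.

The global existence question for the do-nothing condition goes back to Heywood, Rannacher and Turek \cite{HRT}. Solutions are known to exist for short times or small data, see e.g. \cite{HRT,BK,KC}. For large data the problem is usually modified, by restricting the backflow \cite{KN} or by adding nonlinear boundary terms \cite{BM,ACR}. The closest earlier work is that of Lanzend\"orfer and Hron \cite{LH}. They found explicit unforced radial Navier--Stokes flows that blow up in annular sectors with curved open ends and perfectly slipping walls, and they reported similar behavior numerically with no-slip walls. The planar examples of Gazzola \cite{Gaz} use forces that violate the hypotheses of the regularity theory. In the present paper the vents are flat, the walls are no-slip and the data are smooth.

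Several of our tools are borrowed. Building a singular flow with a regular residual, and taking the residual as a datum, is the strategy of recent work on forced blow-up in three dimensions, see e.g. \cite{CMZ,LR}. Our leading term has the stagnation-point form of \cite{Lin}, and the outflow layer is of the type studied in \cite{TW}. Steering the velocity through the temperature is a familiar idea in controllability \cite{NR}.

One difference from \cite{HPH} should be stressed. That paper writes the vent conditions with the Cauchy stress, while the do-nothing condition uses the full velocity gradient. Our construction needs the latter form.

Section \ref{sec:model} introduces the model and establishes two of its basic properties. Section \ref{sec:blow} builds the singular solution in three steps and ends with the main theorem. Section \ref{sec:control} draws the consequences for regulation, and Section \ref{sec:concl} lists what remains open.

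As for notation, $e_1=(1,0)$ and $\nabla^\perp\psi=(\psi_y,-\psi_x)$. Numerical subscripts on vectors denote components, and the subscripts $x,y,t$ denote derivatives. We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the inner product and norm of $L^2(\Omega)$. The constants $c,C,N>0$ may change from line to line.

\section{The Channel Model}\label{sec:model}

\subsection{The Boussinesq Equations with Open Vents}
Let $\Omega=(0,L)\times(-1,1)$, with coordinates $(x,y)$ and outward normal $n$. Its boundary $\Gamma$ consists of the walls $\Gamma_W=\{y=\pm1\}$ and the vents $\Gamma_I=\{x=0\}$ and $\Gamma_O=\{x=L\}$. The velocity $v$, pressure $p$ and temperature $\theta$ satisfy
\begin{subequations}\label{eq:B}
\begin{align}
&\MM(v,p,\theta):=v_t+(v\cdot\nabla)v-\nu\Delta v+\nabla p-\theta b=0,\qquad \nabla\cdot v=0,\\
&\HH(v,\theta):=\theta_t+v\cdot\nabla\theta-\kappa\Delta\theta=q,\\
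&v|_{\Gamma_W}=0,\qquad(\nu\partial_nv-pn)|_{\Gamma_I\cup\Gamma_O}=0,\qquad\kappa\partial_n\theta|_\Gamma=h .
\end{align}
\end{subequations}
Here $\nu,\kappa>0$, and $b\in\mathbb R^2$ is the constant buoyancy vector. The only inputs are the heat source $q$ and the heat flux $h$. The do-nothing condition says that the traction
\[
\TT(v,p):=\nu v_x-pe_1
\]
vanishes on both vents.

\begin{assumption}\label{ass}
The buoyancy vector satisfies $b_2\neq0$ and $|b_1|L>2|b_2|$.
\end{assumption}

\noindent The first condition says that the channel is not vertical. The second says that no horizontal line meets both vents.

\subsection{Weak Formulation}
Let $H_v=\{\psi\in H^1(\Omega)^2\mid\nabla\cdot\psi=0,\ \psi|_{\Gamma_W}=0\}$ and let $X_v$ be its closure in $L^2(\Omega)^2$. A \emph{weak solution} on $[0,\tau]$ is a pair
\[
(v,\theta)\in L^\infty(0,\tau;X_v\times L^2(\Omega))\cap L^2(0,\tau;H_v\times H^1(\Omega))
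\]
that attains its initial state weakly and satisfies, for all $\psi\in H_v$ and $\phi\in H^1(\Omega)$,
\begin{align*}
\tfrac{d}{dt}\langle v,\psi\rangle+\nu\langle\nabla v,\nabla\psi\rangle+\langle(v\cdot\nabla)v,\psi\rangle&=\langle\theta b,\psi\rangle,\\
\tfrac{d}{dt}\langle\theta,\phi\rangle+\kappa\langle\nabla\theta,\nabla\phi\rangle+\langle v\cdot\nabla\theta,\phi\rangle&=\langle q,\phi\rangle+\textstyle\int_\Gamma h\phi .
\end{align*}
Smooth solutions of \eqref{eq:B} are weak solutions by integration by parts.

\begin{Lemma}\label{lem:unique}
If \eqref{eq:B} has a solution that is smooth on $\overline\Omega\times[0,\tau]$, then every weak solution on $[0,\tau]$ with the same data coincides with it.
\end{Lemma}
\begin{proof}
By Ladyzhenskaya's inequality $\Vert f\Vert_{L^4}^2\le C\Vert f\Vert\Vert f\Vert_{H^1}$, a weak solution lies in $L^4(0,\tau;L^4)$ and its convective terms lie in $L^{4/3}(0,\tau;L^{4/3})$. The usual mollification in time therefore shows that the difference $d$ of the two solutions is continuous in $L^2$ and is an admissible test function. The terms containing the smooth solution or $b$ are bounded by $C\Vert d\Vert\Vert d\Vert_{H^1}$, and the cubic terms by $C\Vert d\Vert_{L^4}^2\Vert\nabla d\Vert$. Thus
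\[
\tfrac{d}{dt}\Vert d\Vert^2+c\Vert d\Vert_{H^1}^2\le C\Vert d\Vert^2+C\Vert d\Vert\Vert d\Vert_{H^1}^2 .
\]
If $d(t_0)=0$, the last term is absorbed on an interval to the right of $t_0$, and Gronwall's inequality gives $d=0$ there. Since $d(0)=0$, the claim follows by continuity.
\end{proof}

\subsection{Replacing a Force by Buoyancy}
An error in the momentum equation can be moved into the temperature.

\begin{Lemma}\label{lem:conv}
Under Assumption \ref{ass} there is a linear map $R\mapsto(P,\vartheta)$ from $C^\infty(\overline\Omega)^2$ to $C^\infty(\overline\Omega)^2$ such that
\[
\nabla P-\vartheta b=-R,\qquad P|_{\Gamma_I\cup\Gamma_O}=0,
\]
and $\Vert P\Vert_{C^k}+\Vert\vartheta\Vert_{C^k}\le C_k\Vert R\Vert_{C^{k+1}}$ for every $k$.
\end{Lemma}
\begin{proof}
Put $\beta=b_1/b_2$. Extend $G=R_1-\beta R_2$ to $[0,L]\times\mathbb R$ by a linear extension operator that is bounded in every $C^k$. The function
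\[
P_0(x,y)=-\int_0^xG\big(x',y+\beta(x-x')\big)\,dx'
\]
vanishes on $\Gamma_I$ and solves $(\partial_x-\beta\partial_y)P_0=-G$. As $|\beta|L>2$, there is a smooth $\gamma$ equal to $0$ on $[-1,1]$ and to $1$ on $[\beta L-1,\beta L+1]$. Then
\[
P(x,y)=P_0(x,y)-\gamma(y+\beta x)\,P_0(L,y+\beta x-\beta L)
\]
solves the same equation and vanishes on both vents. Hence $\nabla P+R$ is orthogonal to $(1,-\beta)$ and so parallel to $b$. Take $\vartheta=(P_y+R_2)/b_2$.
\end{proof}

This replacement adds $v\cdot\nabla\vartheta$, among other terms, to the heat source. If the speed of the flow is $E$, the lemma is therefore useful only for errors much smaller than $1/E$. This dictates the accuracy needed below.

\section{Construction of the Blow-Up}\label{sec:blow}

Let Assumption \ref{ass} hold and write $s=T-t$. We work for $0<s\le s_0$, where $s_0<\min\{T,1\}$ is small. For a positive weight $M$, the notation $F=\OO(M)$ means that $F$ is smooth and that \emph{every} space-time derivative satisfies
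\[
|\partial^\alpha F|\le C_\alpha s^{-N_\alpha}M .
\]
These classes are preserved by differentiation, and weights multiply under products. The flow will be close to a shear flow $U(y,t)e_1$, and we put $\rho=1/U$. Estimates whose weight contains $U$ or $\rho$ refer to $|y|\le3/4$.

If $v=Ue_1+v'$, then adding $(z,P,\vartheta)$ to $(v,p,\theta)$ changes $\MM$ and $\HH$ by
\begin{gather}
Uz_x+z_2U_ye_1+\nabla P-\vartheta b+\big[z_t-\nu\Delta z+((v'+z)\cdot\nabla)z+(z\cdot\nabla)v'\big],\label{eq:incM}\\
U\vartheta_x+\big[\vartheta_t-\kappa\Delta\vartheta+(v'+z)\cdot\nabla\vartheta+z\cdot\nabla\theta\big],\label{eq:incH}
\end{gather}
respectively.

\medskip
\noindent\textbf{I. The Jet.}
We first solve the last equation of \eqref{eq:chain}, with $w$ confined to a shrinking \emph{core} $|y|\le2\delta$, where $\delta=s^3$.

\begin{Lemma}\label{lem:jet}
If $s_0$ is small, there are smooth functions $E(t)$, $U(y,t)$ and $w(y,t)$, $|y|\le1$, with the following properties.
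\begin{enumerate}[(i)]
\item $E\ge\exp(cs^{-1/3})$ and $E=\OO(E)$.
\item For $|y|\le 3/4$ we have $c\le U\le2E$ and $U=\OO(U)$. Moreover $\rho(y',t)\le C\rho(y,t)$ whenever $|y'|\le|y|\le3/4$, and $U\ge E/2$ in the core.
\item $U(\pm1,t)=0$, and $U$ extends smoothly to $s=0$ for $y\ne0$.
\item $w=\OO(1)$, $w$ vanishes outside the core, and
\begin{equation}\label{eq:Uw}
U_t+wU_y-Uw_y=\nu U_{yy}.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
For $0\le y\le1$ let
\[
V(y,t)=\int_1^\infty e^{\sqrt k-\nu k^2s}\big(e^{-ky}-e^{-k(2-y)}\big)\,dk,\qquad E(t)=V(0,t).
\]
Then $V_t=\nu V_{yy}$, $V(1,t)=0$ and $-V_y\ge V\ge0$, and $V$ is smooth up to $s=0$ for $y>0$. For $k\le(2\nu s)^{-2/3}$ we have $\sqrt k-\nu k^2s\ge\sqrt k/2$, which gives the lower bound for $E$. For $y\le3/4$ the difference of exponentials is comparable to $e^{-ky}$, and $V\ge c$. Split the integral at $k=1/s$ and use $\nu k^2s\ge\nu k$ beyond this point. This yields
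\begin{equation}\label{eq:V}
|\partial_y^i\partial_t^jV|\le C_{ij}\,s^{-i-2j}V\qquad(0\le y\le3/4),
\end{equation}
and (i) follows.

Fix a smooth even function $\Sigma$, nondecreasing on $[0,\infty)$, with $\Sigma(\eta)=0$ for $|\eta|\le1$ and $\Sigma(\eta)=|\eta|$ for $|\eta|\ge2$. Put $U^0=V(\delta\Sigma(y/\delta),t)$ and $\rho^0=1/U^0$. Then $U^0=E$ for $|y|\le\delta$, and $U^0$ solves the heat equation outside the core. In the core, \eqref{eq:V} gives $|U^0/E-1|\le Cs^2$, $|U^0_t|\le Cs^{-2}E$ and $|U^0_y|\le Cs^{-1}E$.

For any positive $U$ and $\rho=1/U$ we have
\begin{equation}\label{eq:rho}
D[U]:=\rho^2(U_t-\nu U_{yy})=-\rho_t+\nu\rho_{yy}-2\nu\rho_y^2/\rho .
\end{equation}
Hence $m_0=\int_0^{1/2}D[U^0]\,dy=\int_0^{2\delta}D[U^0]\,dy$ differs from $\nu\rho^0_y(2\delta,t)$ by at most $Cs/E$. Since $1/E\le\rho^0_y(2\delta,t)\le C/(sE)$, we obtain for small $s$
\begin{equation}\label{eq:m0}
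\nu/2\le Em_0\le C/s,\qquad Em_0=\OO(1).
\end{equation}

We cancel $m_0$ by a small ripple. Fix an even $\varphi\in C_c^\infty(-1,1)$, not identically zero, with integral zero. Define $U$ by
\[
\rho=\rho^0+E^{-1}A(t)\,\varphi(y/\delta)\quad\text{for }|y|\le\delta,\qquad U=U^0\quad\text{elsewhere}.
\]
The ripple does not change the integrals of the two linear terms in \eqref{eq:rho}. Therefore
\[
\int_0^{1/2}D[U]\,dy=m_0-\frac{2\nu}{\delta E}A^2J(A),\qquad J(A)=\int_0^1\frac{\varphi'(\eta)^2}{1+A\varphi(\eta)}\,d\eta .
\]
As $J(0)>0$, the map $A\mapsto A\sqrt{J(A)}$ has a smooth inverse near zero. Let $A(t)$ be the value of this inverse at $(\delta Em_0/2\nu)^{1/2}$. By \eqref{eq:m0} the quantity under the root lies between $s^3/4$ and $Cs^2$, so $A=\OO(1)$ and $A\to0$. For small $s_0$ this proves (ii) and (iii), and $\int_0^{1/2}D[U]\,dy=0$.

Finally, $D[U]$ is even, supported in the core and $\OO(E^{-1})$. Thus $w=U\int_0^yD[U]\,dy'$ satisfies (iv).
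\end{proof}

Define
\[
\Theta=\frac{w_t+ww_y-2\nu w_{yy}}{b_2},\qquad\Xi=-\rho\,(\Theta_t+w\Theta_y-\kappa\Theta_{yy}).
\]
Both functions are supported in the core, with $\Theta=\OO(1)$ and $\Xi=\OO(E^{-1})$. Our first approximation is
\begin{equation}\label{eq:first}
v=(U-xw_y,\ w),\qquad p=-\nu w_y,\qquad\theta=\Theta+x\,\Xi .
\end{equation}
The velocity is divergence free and vanishes on the walls, and $\TT=0$. Using \eqref{eq:Uw} we compute
\begin{equation}\label{eq:res0}
\begin{aligned}
\MM_1&=x(-w_{yt}+w_y^2-ww_{yy}+\nu w_{yyy})-b_1\theta,\qquad\MM_2=-b_2x\,\Xi,\\
\HH&=x(\Xi_t-w_y\Xi+w\Xi_y-\kappa\Xi_{yy}).
\end{aligned}
\end{equation}
These residuals are supported in the core, so $\MM=\OO(U^2E^{-2})$ and $\HH=\OO(E^{-1})$.

\medskip
\noindent\textbf{II. Inviscid Corrections.}
The terms outside the bracket in \eqref{eq:incM} form the linearized steady Euler operator. Inverting it twice will reduce $\MM$ to $\OO(E^{-2})$. Let $\Omega_r=[0,L]\times[-r,r]$. In the next two lemmas $1/2<r<r'\le3/4$ and $j\in\{1,2\}$.

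\begin{Lemma}\label{lem:ell}
If $F=\OO(U^j)$ on $\Omega_{r'}$, there is $P=\OO(U^j)$ on $\Omega_r$ such that $\nabla\cdot(\rho^2\nabla P)=\rho^2F$ and $P=0$ for $x=0,L$.
\end{Lemma}
\begin{proof}
Cut off $F$ outside $\Omega_r$, and interpolate $\rho$ there smoothly to the constant $1$. Both can then be regarded as functions on the cylinder $[0,L]\times(\mathbb R/2\mathbb Z)$, with the same bounds. On the cylinder the Dirichlet problem has a unique smooth solution $P$, which depends smoothly on $t<T$.

Testing with $P$ and using Poincar\'e's inequality in $x$ gives $\Vert\rho P\Vert_{L^2}\le L^2\Vert\rho F\Vert_{L^2}$. Next, for smooth $g$ with $|g|\le1$, let $\phi$ solve the same problem with $g$ in place of $F$. Since $\rho$ does not depend on $x$, the maximum principle gives $|\phi|\le x(L-x)/2$. From $\int\rho^2Pg=\int\rho^2F\phi$ we get $\Vert\rho^2P\Vert_{L^1}\le L^2\Vert\rho^2F\Vert_{L^1}$. For both values of $j$, therefore,
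\[
\Vert\rho^jP\Vert_{L^1}\le C\Vert\rho^jF\Vert_{L^\infty}
\]
with $C$ independent of $t$.

The function $Q=\rho^jP$ solves $\Delta Q+a_1Q_y+a_0Q=\rho^jF$, where $a_0,a_1=\OO(1)$ by Lemma \ref{lem:jet}(ii). Given $k$, rescale balls and boundary half-balls of radius $s^N$ to unit size, with $N$ so large that the rescaled coefficients are uniformly bounded in $C^{k+1}$. The local elliptic estimates, with $\Vert Q\Vert_{L^1}$ as the lower order term, bound $\Vert Q\Vert_{C^k}$ by a constant times a power of $1/s$. This controls all spatial derivatives of $P$.

Finally, differentiate $\Delta P+2(\log\rho)_yP_y=F$ in time. The function $\partial_t^lP$ solves the same problem, with right-hand side $\partial_t^lF$ plus terms $\OO(1)\,\partial_t^iP_y$, $i<l$. Induction on $l$ completes the proof.
\end{proof}

\begin{Lemma}\label{lem:euler}
Let a vector field $R$ and a function $P_*$ be $\OO(U^jE^{-2})$ on $\Omega_{r'}$, and put $\vartheta(y,t)=b_2^{-1}(\partial_yP_*+R_2)|_{x=0}$. Then there are $\psi=\OO(U^{j-1}E^{-2})$ and $P=\OO(U^jE^{-2})$ on $\Omega_r$ such that $z=\nabla^\perp\psi$ satisfies
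\begin{equation}\label{eq:euler}
Uz_x+z_2U_ye_1+\nabla P-\vartheta b=-R,
\end{equation}
with $P=P_*$ for $x=0,L$ and $\partial_xz_2=0$ for $x=0$.
\end{Lemma}
\begin{proof}
Apply Lemma \ref{lem:ell} to the unknown $E^2(P-P_*)$. We obtain $P$, with the stated bound and boundary values, such that $G=\rho^2(\nabla P+R-\vartheta b)$ is divergence free. Let
\[
m=\int_0^yG_1(0,y',t)\,dy'-\int_0^xG_2(x',y,t)\,dx',\qquad\psi=-\int_0^xUm\,dx' .
\]
Then $m_y=G_1$, $m_x=-G_2$ and $z_2=Um$. Since $G=\OO(\rho^{2-j}E^{-2})$, the near monotonicity of $\rho$ in Lemma \ref{lem:jet}(ii) gives the same bound for $m$, and hence the bound for $\psi$. Moreover
\[
U\partial_xz_1+z_2U_y=-U^2m_y=-U^2G_1,\qquad U\partial_xz_2=-U^2G_2,
\]
which is \eqref{eq:euler}. The choice of $\vartheta$ makes $G_2=0$ for $x=0$.
\end{proof}

First apply Lemma \ref{lem:euler} with $j=2$, $(r',r)=(3/4,7/10)$, $P_*=0$ and $R=\MM$ from \eqref{eq:res0}. Add the result to \eqref{eq:first} and call its velocity $z^{(1)}$. Here $\vartheta=0$, because $\MM_2$ vanishes for $x=0$. By \eqref{eq:incM} the new momentum residual is $\OO(UE^{-2})$. For $x=L$, equation \eqref{eq:euler} gives $\partial_xz^{(1)}_2=b_2L\rho\,\Xi=\OO(E^{-2})$.

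Then apply the lemma to the new residual, with $j=1$, $(r',r)=(7/10,2/3)$ and $P_*=\nu\partial_xz^{(1)}_1$, and add the result. Now $\MM=\OO(E^{-2})$, and $\TT=\OO(E^{-2})$ on the vents. The temperature increment is independent of $x$ and is $\OO(UE^{-2})$. Hence $\HH=\OO(E^{-1})$ still holds, by \eqref{eq:incH}.

Finally, multiply the stream functions, pressures and temperatures of both corrections by a cutoff in $y$ that equals $1$ for $|y|\le1/2$ and is supported in $|y|<2/3$. For $|y|\ge1/2$ the triple \eqref{eq:first} has zero residuals and $U=\OO(1)$, so the corrections and all errors they cause are $\OO(E^{-2})$ there. We have obtained a triple on $\overline\Omega$ with
\begin{equation}\label{eq:reg}
\nabla\cdot v=0,\qquad v-Ue_1,\ p,\ \theta=\OO(1),\qquad v=Ue_1\ \text{ for }|y|\ge2/3,
\end{equation}
and
\begin{equation}\label{eq:res2}
\MM=\OO(E^{-2}),\qquad\HH=\OO(E^{-1}),\qquad\TT|_{\Gamma_I\cup\Gamma_O}=\OO(E^{-2}).
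\end{equation}
Its traction is supported in $|y|\le2/3$, and $\TT_2=0$ for $x=0$, $|y|\le1/2$. Its velocity and temperature differ from those in \eqref{eq:first} by $\OO(E^{-1})$.

\medskip
\noindent\textbf{III. The Outflow Layer.}
We call a triple \emph{regular} if it satisfies \eqref{eq:reg}. Sufficiently small errors can be removed within this class.

\begin{Lemma}\label{lem:close}
Let $\mu>1$, and let a regular triple satisfy $\MM=\OO(E^{-\mu})$. Let $g$ be given on the vents, supported in $|y|\le2/3$, with $g_1=\OO(E^{-\mu})$ and $g_2=\OO(\rho E^{-\mu})$. Then there is an increment $(z,P,\vartheta)=\OO(E^{-\mu})$, with $\TT(z,P)=-g$ on the vents, after which the triple is regular and satisfies $\MM=0$. The increment changes $\HH$ by $\OO(E^{1-\mu})$.
\end{Lemma}
\begin{proof}
Extend $g$ affinely in $x$. Let $\nu\psi_{xx}=g_2$ with $\psi=\psi_x=0$ for $x=0$, and put $z=\nabla^\perp\psi$ and $P'=g_1+\nu\partial_xz_1$. Then $\TT(z,P')=-g$ and $z=\OO(\rho E^{-\mu})$. By \eqref{eq:incM}, the momentum residual is still $\OO(E^{-\mu})$ after adding $(z,P',0)$. Remove it by Lemma \ref{lem:conv}, applied at each time, which leaves the traction on the vents unchanged. The last claim follows from \eqref{eq:incH} and $U=\OO(E)$.
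\end{proof}

Where $U$ is comparable to $E$, the tangential traction on $\Gamma_O$ in \eqref{eq:res2} is too large for this lemma. We remove it by a viscous layer.

Put $X=U(y,t)(L-x)$. Let $\BB_\mu$ consist of the finite sums of terms $a(x,y,t)F(X)$, where $F$ is a Schwartz function on $[0,\infty)$ and $a=\OO(E^{-\mu})$ vanishes wherever $U<E^{1/2}$. We take $s_0$ so small that these terms vanish for $|y|\ge1/2$. The following rules come from the chain rule and Lemma \ref{lem:jet}.
\begin{itemize}
\item $\partial_t$ and $\partial_y$ preserve $\rho^i\BB_\mu$. Since $\partial_x(aF)=-UaF'+a_xF$, the derivative $\partial_x$ maps $\rho^i\BB_\mu$ into $\rho^{i-1}\BB_\mu$.
\item $\rho\BB_\mu\subset\BB_{\mu+1/2}$. Multiplication by an element of $\OO(E^{-\mu'})$ or of $\BB_{\mu'}$ maps $\BB_\mu$ into $\BB_{\mu+\mu'}$.
\item The traces of $\rho^i\BB_\mu$ on the vents are $\OO(\rho^iE^{-\mu})$.
\item Derivatives of order $k$ of an element of $\BB_\mu$ are bounded by $Cs^{-N}E^{k-\mu}$.
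\end{itemize}

An \emph{approximation of order $\mu$} is a sum $(v,p,\theta)=(v^r,p^r,\theta^r)+(v^l,p^l,\theta^l)$ with the following properties.
\begin{enumerate}[(a)]
\item The first triple is regular, $\MM(v^r,p^r,\theta^r)=0$ and $\HH(v^r,\theta^r)=\OO(E^{-1/2})$. The pair $(v^r,\theta^r)$ differs from that in \eqref{eq:first} by $\OO(E^{-1})$.
\item $\nabla\cdot v^l=0$ and $v^l,p^l,\theta^l\in\rho\BB_2$.
\item $\TT(v,p)=0$ on both vents.
\item $\MM(v,p,\theta)$ and $\HH(v,\theta)-\HH(v^r,\theta^r)$ belong to $\BB_\mu$.
\end{enumerate}

\begin{Lemma}\label{lem:layer}
There are approximations $S_n$ of order $\mu_n=2+n/2$, $n\ge0$, such that $S_{n+1}-S_n\in\OO(E^{-\mu_n})+\BB_{\mu_n}$.
\end{Lemma}
\begin{proof}
Fix a smooth $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For the triple of Step II put $m=\chi(UE^{-1/2})\,\TT_2|_{x=L}=\OO(E^{-2})$, and add the velocity
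\[
v^l=\nabla^\perp\big(\nu m\rho^2e^{-X/\nu}\big).
\]
Then $v^l_1\in\rho^2\BB_2$ and $v^l_2=-m\rho e^{-X/\nu}$. Hence $\nu\partial_xv_2^l=-me^{-X/\nu}$ and $U\partial_xv_2^l-\nu\partial_x^2v_2^l=0$. All other terms that $v^l$ produces in \eqref{eq:incM} and \eqref{eq:incH} lie in $\BB_2$.

Let $g$ be the total traction on the vents. We have $g_1=\OO(E^{-2})$. Apart from the term $-me^{-UL/\nu}=\OO(\rho E^{-2})$ on $\Gamma_I$, the component $g_2$ is $\OO(E^{-2})$ and is supported where $U\le2E^{1/2}$. Thus $g_2=\OO(\rho E^{-3/2})$, and Lemma \ref{lem:close} applies to the regular part with $\mu=3/2$. The convective terms coupling its increment to $v^l$ lie in $\BB_{7/2}$. This gives $S_0$.

Suppose that $S_n$ is given, and let $\mu=\mu_n$. Each of the three residuals in (d) is a sum of terms $aF(X)$. For each term we add
\begin{align*}
P&=\rho\,aF_1(X),&F_1'&=F,&&\text{if it occurs in }\MM_1,\\
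z&=\nabla^\perp\big(\rho^3aF_2(X)\big),&F_2''+\nu F_2'''&=F,&&\text{if it occurs in }\MM_2,\\
\vartheta&=\rho^2aF_3(X),&F_3'+\kappa F_3''&=F,&&\text{if it occurs in }\HH.
\end{align*}
These equations have Schwartz solutions. Indeed, for $\sigma>0$ the equation $G+\sigma G'=F$ is solved by $G=\sigma^{-1}\int_0^Xe^{-(X-X')/\sigma}F(X')\,dX'$, and the remaining integrations are taken from infinity.

The increments satisfy $P\in\rho\BB_\mu$, $z_1\in\rho^3\BB_\mu$ and $z_2,\vartheta\in\rho^2\BB_\mu$. Modulo $\rho\BB_\mu$, each of the expressions
\[
P_x,\qquad U\partial_xz_2-\nu\partial_x^2z_2,\qquad U\vartheta_x-\kappa\vartheta_{xx}
\]
equals the corresponding $-aF$. By the rules above and (a), (b), all other terms in \eqref{eq:incM} and \eqref{eq:incH} lie in $\rho\BB_\mu$. So the residuals in (d) now lie in $\BB_{\mu+1/2}$.

The traction $g$ of these increments is $\OO(\rho E^{-\mu})$ on the vents. We cancel it by applying Lemma \ref{lem:close} to the regular part. This preserves (a), because $\mu\ge2$, and the convective terms coupling the new increment to the layer part lie in $\BB_{\mu+2}$. The result is $S_{n+1}$.
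\end{proof}

Summing these approximations gives our main result.

\begin{Theorem}\label{thm:main}
Let $\nu,\kappa,T>0$ and let Assumption \ref{ass} hold. There are a heat source $q\in C^\infty(\overline\Omega\times[0,\infty))$ and a heat flux $h$, smooth in space and time on each closed side of $\Gamma$, both vanishing for $t\ge T$, such that \eqref{eq:B} with zero initial state has a solution $(v,p,\theta)\in C^\infty(\overline\Omega\times[0,T))$ with the following properties.
\begin{enumerate}[(i)]
\item For some $c>0$, all $x\in[0,L]$ and all $t$ close to $T$,
\[
\int_{-1}^1v_1(x,y,t)\,dy\ge\exp\big(c\,(T-t)^{-1/3}\big).
\]
\item For each $y_0>0$, the fields $v$ and $\theta$ extend smoothly to $t=T$ on $\overline\Omega\cap\{|y|\ge y_0\}$.
\end{enumerate}
In particular \eqref{eq:goal} holds, and for these data \eqref{eq:B} has no weak solution on $[0,T]$.
\end{Theorem}
\begin{proof}
Let $|F|_k(t)$ be the maximum over $\overline\Omega$ of the space-time derivatives of $F$ of order at most $k$. Put
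\[
d_n=\big(1-\chi(s/\tau_n)\big)(S_{n+1}-S_n).
\]
The $k$th derivative of the cutoff is bounded by $C_ks^{-k}$, independently of $\tau_n$, and $E$ grows faster than every power of $1/s$. By Lemma \ref{lem:layer} we can therefore choose $\tau_n\downarrow0$ so that
\[
|d_n|_k\le2^{-n}E^{k+1-\mu_n}\qquad\text{for }k\le n .
\]
The series $S=S_0+\sum_nd_n$ is locally finite for $s>0$. The cutoffs depend on time only. Hence the velocity of $S$ is divergence free, and $S$ satisfies the no-slip and do-nothing conditions exactly.

For $k\le n$ and all sufficiently small $s$ we have
\begin{equation}\label{eq:tail}
|S-S_n|_k\le2E^{k+1-\mu_n},\qquad|S_n|_k+|S|_k\le CE^{k+2}.
\end{equation}
Together with (d), this gives for $n\ge k+2$
\[
|\MM(S)|_k+|\HH(S)-\HH(v_n^r,\theta_n^r)|_k\le CE^{2k+6-\mu_n},
\]
where $(v_n^r,\theta_n^r)$ belongs to the regular part of $S_n$. Since $n$ is arbitrary, $\MM(S)=\OO(E^{-\mu})$ for every $\mu$, and $\HH(S)=\OO(E^{-1/2})$ by (a).

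Multiply $S$ by a cutoff in time that equals $1$ near $s=0$ and vanishes for $s\ge s_0/2$, and extend it by zero to $t=0$. The mechanical boundary conditions and the estimates near $T$ are unaffected. Remove the momentum residual by Lemma \ref{lem:conv}, and call the result $(v,p,\theta)$. It satisfies $\MM=0$ exactly and vanishes near $t=0$. The last increment is $\OO(E^{-\mu})$ for every $\mu$. Hence, by \eqref{eq:tail},
\[
q:=\HH(v,\theta)=\OO(E^{-1/2}).
\]
The leading temperature $\Theta$ is independent of $x$ and vanishes near the walls, so $\partial_n\Theta=0$ on $\Gamma$. By (a), (b) and \eqref{eq:tail},
\[
h:=\kappa\partial_n\theta=\OO(E^{-1})
\]
on each side of $\Gamma$. Thus all derivatives of $q$ and $h$ tend to zero uniformly as $t\uparrow T$, and their extensions by zero are smooth.

We have $|v-Ue_1|\le Cs^{-N}$ and $U\ge0$ everywhere, and $U\ge E/2$ in the core. The flux in (i) is therefore at least $2s^3E-Cs^{-N}$, which proves (i). For $|y|\ge y_0$ and small $s$, the functions $w,\Theta,\Xi$ and all layer terms vanish. There $(v,\theta)-(Ue_1,0)=\OO(E^{-1})$, and (ii) follows from Lemma \ref{lem:jet}(iii).

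The Cauchy--Schwarz inequality turns (i) into \eqref{eq:goal}, with a smaller $c$. By Lemma \ref{lem:unique}, a weak solution on $[0,T]$ would coincide with $(v,\theta)$ for $t<T$, and so could not be bounded in $L^2$.
\end{proof}

\begin{remark}
Suppose only that $b_2\ne0$. This includes a horizontal channel, whose vents are vertical. The condition $|b_1|L>2|b_2|$ was used only to make $P$ vanish on $\Gamma_O$ in Lemma \ref{lem:conv}. Take $P=P_0$ there instead, and leave the resulting normal tractions on $\Gamma_O$ uncorrected. Each has the size of the residual being removed, so their sum is $\OO(E^{-3/2})$. The theorem then holds with the condition on $\Gamma_O$ replaced by $\nu\partial_nv-pn=-p_*n$, where the exterior pressure $p_*(y,t)$ is smooth and vanishes for $t\ge T$.
\end{remark}

\section{Consequences for Robust Output Regulation}\label{sec:control}

In \cite{HPH} the sensor, the controller and the actuator are finite-dimensional linear systems. For the zero reference signal and zero initial states, they combine into
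\begin{equation}\label{eq:ctrl}
\dot x_c=A_cx_c+B_cY,\qquad x_c(0)=0,\qquad u_b=C_cx_c .
\end{equation}
The observation $Y$ consists of finitely many averages of $v$ and $\theta$ over $\Omega$ or $\Gamma$ with $L^2$ weights. We let the disturbed input $u_b+u_d$ act, through fixed shape functions, on the traction at the vents and on the heat flux. The functions $q$ and $h$ are further disturbances.

\begin{Corollary}\label{cor:control}
Let Assumption \ref{ass} hold, and let $k\in\mathbb N$ and $\varepsilon>0$.
\begin{enumerate}[(i)]
\item There are a smooth initial state and smooth $q,h$ with $\Vert q\Vert_{C^k}+\Vert h\Vert_{C^k}<\varepsilon$ for which the kinetic energy of the solution of \eqref{eq:B} tends to infinity at a time $\tau<\varepsilon$.
\item Let a system \eqref{eq:ctrl} be given whose sensor weights vanish near the line $y=0$. Then the data in (i) and a smooth $u_d$ with $\sup_{[0,\tau]}|u_d|<\varepsilon$ can be chosen so that this singular flow solves the closed-loop system, with $\sup_{[0,\tau]}|x_c|<\varepsilon$.
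\end{enumerate}
\end{Corollary}
\begin{proof}
Restart the solution of Theorem \ref{thm:main} at the time $T-\tau$. The $C^k$ norms of $q$ and $h$ on $[T-\tau,\infty)$ tend to zero with $\tau$, which gives (i). By Theorem \ref{thm:main}(ii), the observation $Y$ of this flow is smooth up to $T$. The response of \eqref{eq:ctrl} to it is therefore smooth and satisfies $|x_c|+|u_b|\le C\tau$. Take $u_d=-u_b$ and $\tau$ small.
\end{proof}

For such controllers, a regulation theorem for \eqref{eq:B} must therefore restrict the initial states. Restricting the amplitude of the disturbances is not enough. The initial states in the corollary grow as $\varepsilon\to0$, so there is no conflict with local results. Our disturbances are also general smooth functions rather than the trigonometric polynomials of \cite{HPH}.

\section{Conclusion}\label{sec:concl}

We showed that the two-dimensional viscous Boussinesq equations with no-slip walls and do-nothing vents are not globally solvable in an inclined channel satisfying Assumption \ref{ass}. All mechanical data are zero. The singularity is triggered by smooth heating that fades out at the blow-up time, through the combined effect of the heat flux condition and the do-nothing condition at an inflow vent.

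Three questions are not settled here. First, our heating depends on time, acts both in the interior and on the boundary, and is tailored to the flow. We prove neither blow-up for $q=h=0$ nor stability of the singular solution. Second, the construction uses two vents that face each other. Third, it does not cover the Cauchy stress condition of \cite{HPH}, because a jet entering normally carries the large shear stress $\nu U_y$.

\end{document}
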